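# Proof of the Steady-State Transition in the Evolutionary Minority Game with Small Mutations and Zero Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the steady state of the evolutionary minority game (EMG) passes from self-segregation to clustering, as measured by the variance of the strategy distribution. We treat the original gradual updating rule at reward-to-fine ratio $R=0$, for any fixed wealth threshold $d$, small mutation width $\Delta p$, and a large number of agents $N$. Let $n=\lfloor|d|\rfloor+1$. With reflecting boundaries the transition lies between $N=8n^2/\Delta p^4$ and $N=8.2n^2/\Delta p^4$. With periodic boundaries the population is clustered as soon as $N\ge100n^2/\Delta p^2$. In this regime clustering therefore survives gradual updating, but the boundary condition changes the power of $\Delta p$ at which it appears. We also determine the leading symmetric departure from the uniform distribution. It is a parabola due to market impact, plus a deficit at the two ends due to market inefficiency.

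---

Traders, commuters and foraging animals all gain by doing what most others do not. The minority game [1] is the standard model of such competition. When unsuccessful agents may revise their behavior, the population shapes the environment that selects it, and one wants to know which behaviors prevail in the long run.

We consider the EMG of Johnson, Hui, Jonson and Lo [2]. An odd number $N$ of agents repeatedly choose between two rooms, using a common prediction drawn from past outcomes. Agent $i$ follows the prediction with probability $p_i$ and opposes it otherwise. Members of the minority gain $R$, and members of the majority lose 1. An agent whose wealth falls below $d<0$ restarts with zero wealth and mutates: her new $p$ is uniform in an interval of width $\Delta p$ centered at the old one. Values outside $[0,1]$ are reflected, as in the original model, or wrapped around periodically.

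At $R=1$ simulations show self-segregation towards $p=0$ and $p=1$ [2], which a mean-field theory attributes to market impact [3]. Hod and Nakar, who redrew $p$ uniformly from $[0,1]$, found clustering for $R<1$ [4]. Burgos, Ceva and Perazzo objected that this is mainly an effect of the updating rule, and remarked that it vanishes as $R\to0$ [5]. Further simulations showed a strong dependence on $\Delta p$ and on the boundary condition [6].

The closest work to ours is that of Chen, Wang and Yuan [7,8]. They modeled the imbalance between opposing agents as a mean-reverting random walk, and argued that clustering begins when its step is of order $\sqrt N$. They also argued qualitatively that small $\Delta p$ favors segregation and that periodic boundaries favor clustering. These accounts are numerical or heuristic. This letter proves the transition for the steady state of the $N$-agent game in the harshest environment, $R=0$.

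We first state the results. At $R=0$ an agent mutates after every $n=\lfloor|d|\rfloor+1$ losses. Let $\theta_i\in\{0,\dots,n-1\}$ count her losses since the last mutation. Payoffs depend only on who follows the prediction, so $(p_i,\theta_i)_{i\le N}$ is a Markov chain. A *steady state* is an invariant law of this chain. The chain is Feller on a compact space. Hence steady states exist, and every limit point of the time-averaged law, from any initial condition, is one.

As in [7], we compare $\sigma_p^2=E\,N^{-1}\sum_i(p_i-\frac12)^2$ with its value $1/12$ for the uniform distribution. A larger value means segregation and a smaller one clustering.

**Theorem 1.** *Let $R=0$ and fix $d<0$. There are $h_0>0$ and $N_0$ such that the following holds in every steady state, for $0<\Delta p\le h_0$ and odd $N\ge N_0$.*

*(a) With reflecting boundaries, $\sigma_p^2>1/12$ if $N\le8n^2/\Delta p^4$, and $\sigma_p^2<1/12$ if $N\ge8.2n^2/\Delta p^4$.*

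*(b) With periodic boundaries, $\sigma_p^2<1/12$ if $N\ge100n^2/\Delta p^2$.*

The two boundary conditions thus give opposite phases throughout $100n^2\Delta p^{-2}\le N\le8n^2\Delta p^{-4}$.

To describe the mechanism, put $h=\Delta p$ and $x_i=2p_i-1$. Let $a_i=1$ if agent $i$ follows the prediction and $a_i=-1$ otherwise. Let $s=\operatorname{sgn}\sum_ia_i$ be the majority action and $M=\sum_ix_i$ the imbalance. Write
$$\langle f\rangle=\frac12\int_{-1}^1f(x)\,dx,\qquad g(f)=\frac1N\sum_if(x_i)-\langle f\rangle,$$
$$\sigma=\sqrt{2N/3},\qquad \tau=\frac{h^2}{12n},\qquad \delta=N\tau,\qquad \lambda=\frac\delta\sigma=\sqrt{\frac{Nh^4}{96n^2}}.$$
Let $\varepsilon=h^2+N^{-1/2}$ for reflecting boundaries and $\varepsilon=h+N^{-1/2}$ for periodic ones. Let $\gamma$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 2.** *Let $R=0$, fix $d<0$, and take any sequence of steady states with $N\to\infty$ and $h\to0$. For every smooth even $\psi$ with $\langle\psi\rangle=0$,*
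$$E\,g(\psi)=-\psi(1)\frac{E[sM]}N-\frac{2I}\sigma\big\langle(1-x^2)\psi\big\rangle+o(\varepsilon),\qquad I=E\,\gamma(M/\sigma).\tag{1}$$
*With periodic boundaries, $E[sM]\ge Nh/(8n)-\sqrt N-o(N\varepsilon)$.*

*With reflecting boundaries, $E[sM]=\delta/2+o(N\varepsilon)$. If moreover $\lambda\to\lambda_*\in(0,\infty)$, then $M/\sigma$ is tight, and each of its limit laws is invariant for the walk*
$$\mu\longrightarrow\mu\mp\lambda_*\quad\text{with probability }\Phi(\pm\mu).\tag{2}$$

The second term in (1) is the market impact. It bends the distribution into a shallow U. The first is the market inefficiency, whose cost falls at this order entirely on the agents next to $p=0$ and $p=1$. Together they give an M shape, in the sense of test functions. The walk (2) is the one postulated in [7]; here it is derived, together with its step.

The proof has three parts. We first show that every steady state is nearly uniform. We then find which agents pay for the inefficiency. Finally we compute the step of $M$.

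We begin with some conventions. All limits are taken along the sequence in Theorem 2. Constants $c,C$ may depend on $n$, on fixed exponents and on fixed test functions. The norms $\|\cdot\|_q$ refer to the average $\langle\cdot\rangle$, and $\langle f;Z\rangle=\langle f1_Z\rangle$. We write $\Delta$ for a one-round increment and $E_0$ for expectation given the current state.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(\varepsilon^k)$ for every $k$. We write $X\prec y$ if $|X|\le\varepsilon^{-\eta}y$ w.o.p. for every $\eta>0$.

Let $[\cdot]:\mathbb R\to[-1,1]$ denote reflection or wrapping. The mutation kernel is $Kf(x)=Ef([x+h\xi])$, with $\xi$ uniform on $[-1,1]$. The *layer* is the set of points within $h$ of $\pm1$.

Let $\pi_i$ be the probability, given the state, that $\sum_{j\ne i}a_j=0$. Then
$$E_0[s(a_i-x_i)]=(1-x_i^2)\pi_i,\qquad E|M|\le E[sM]+2\sqrt N,\qquad M\,E_0s\ge-1.\tag{3}$$
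The first formula is the self-interaction of [3]; it holds because $s$ depends on $a_i$ only when the others tie. The second follows from $|M|-sM\le2|\sum_i(a_i-x_i)|$. For the third, recall that if a sum of independent Bernoulli variables has an integer mean, that mean is a median [9]. By monotonicity, $ME_0s\ge0$ whenever $|M|\ge1$.

Let $\chi_i=(1+a_is)/2$ indicate a loss, and define
$$X_f=g(f)+\frac1{nN}\sum_i\theta_i\,(Kf-f)(x_i).$$
Checking the cases $\theta_i<n-1$ and $\theta_i=n-1$ gives the exact equation
$$\Delta X_f=\frac1{nN}\sum_i\chi_i\,(Kf-f)(x_i)+\nu_f.\tag{4}$$
Given the state and the actions, the mutation noise $\nu_f$ is a sum of $N$ independent centered terms. If $f([\cdot])$ is Lipschitz, each term is at most $2h/N$ times its Lipschitz constant.

Since $E\Delta X_f=0$, the loss-weighted distribution of $x$ is $K$-invariant. All nonconstant Fourier modes of $K$ have eigenvalues below 1, so this distribution is uniform:
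$$E\sum_i\chi_if(x_i)=\langle f\rangle\,E\sum_i\chi_i.\tag{5}$$
This is an exact form of the flux balance used in [3,10].

We now show that the population is nearly uniform. Let $\Gamma=\sup\{g(f):\|f'\|_2\le1\}$, which is bounded by a constant. Put $b_0=h+N^{-1/3}$ and $\kappa_0=b_0^2$ in the reflecting case. Put $b_0=\kappa_0=\varepsilon$ in the periodic case. In both cases $1/(Nb_0)\le\kappa_0\le2\varepsilon$ and $b_0\ge\varepsilon$.

**Lemma 1.** *We have*
$$E[sM]\prec N\kappa_0,\qquad E|g(x)|\prec\varepsilon,\qquad E\Gamma^2\prec\varepsilon,\qquad \Gamma\prec\varepsilon^{1/3}.$$
*In the reflecting case also $\Gamma\prec b_0$.*

*Proof.* We use an $H^{-1}$ energy, a device familiar from hydrodynamic limits [11]. The obstacle is the delay between a loss and the mutation it causes. We remove it by smearing each agent with the fractional power $K^{\theta_i/n}$.

Fix a small $\eta>0$. Put $b=b_0^{1-\eta}$, $w=b^{1-\eta}$ and $\Lambda=\log(1/w)$. Let $\kappa=w^2\Lambda$ in the reflecting case and $\kappa=w$ in the periodic case. Let $\beta$ be the probability density proportional to $\sum_{j=-1}^1\operatorname{sinc}^{2r}(y+j\pi/2)$, where $\operatorname{sinc}y=y^{-1}\sin y$. It is even, it is comparable to $(1+|y|)^{-2r}$, and its Fourier transform $\hat\beta$ has compact support.

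Let $\beta_\theta$ have Fourier transform $\hat\beta(b\zeta)(\operatorname{sinc}h\zeta)^{\theta/n}$. Since $h/b\to0$, the last factor, as a function of $b\zeta$, tends to 1 with all derivatives on compact sets. Inserting a smooth cutoff and transforming back gives
$$\beta_\theta(y)=(1+o(1))\,b^{-1}\beta(y/b)\quad\text{uniformly in }y.$$
Thus $\beta_\theta$ is an even probability density. Choose $r$ so large that all contributions below from its tails $|y|>w$ are $O(w^3)$.

Let $B_i$ be the density of $[x_i+\xi_i]$ relative to $dx/2$, where $\xi_i$ has density $\beta_{\theta_i}$. Define
$$F=\frac1N\sum_iB_i,\qquad u=F-1,\qquad \alpha(x)=\frac{1+sx}2,\qquad L=\frac1N\sum_i\alpha(x_i)B_i.$$
Let $Z$ be the set of points within $16w$ of $-s$ in the reflecting case, and within $16w$ of either end in the periodic case. Then $0\le L\le F$. Off $Z$ we have $\alpha\ge8w$ and
$$|L-\alpha F|\le w(1+|u|).\tag{6}$$
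In the reflecting case (6) holds everywhere. Put $D=\langle\alpha u^2;Z^c\rangle+\langle L^2;Z\rangle$. We claim that, for either value of $s$,
$$\|u\|_1\le Cw+C\sqrt{\Lambda D},\qquad \|L-\alpha\|_2^2\le C(D+\kappa),\qquad \langle uL\rangle\ge\frac{sM}{2N}+\frac D4-C\kappa.\tag{7}$$

The first bound follows from $\|u\|_1=2\langle u_-\rangle$, from $u_-\le1$ on $Z$, and from Cauchy–Schwarz off $Z$. The second follows from $|L-\alpha|\le2\alpha|u|+w$ off $Z$, and from $\langle\alpha^2;Z\rangle\le C\kappa$. For the third, (6) gives
$$uL\ge\tfrac12\alpha u^2+\alpha u-w^2/\alpha\qquad\text{off }Z.\tag{8}$$

In the reflecting case $L\le Cw(1+F)$ on $Z$. Treating $F\ge2$ and $F<2$ separately, we get $uL\ge L^2/2-Cw$ there. Also
$$\langle\alpha u;Z^c\rangle\ge\frac s2\langle xF\rangle-Cw\|u\|_1.$$
The mean of $B_i$ differs from $x_i$ by $O(w^3)$, unless $x_i$ is within $w$ of an end, where it differs by $O(w)$. Such agents form a fraction at most $C(w+\|u\|_1)$. Hence $|\langle xF\rangle-M/N|\le Cw(w+\|u\|_1)$. By the first bound in (7), these errors total at most $D/4+C\kappa$.

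In the periodic case, $\langle L-\alpha\rangle=sM/(2N)$ and (6) give
$$\langle\alpha u;Z^c\rangle\ge\frac{sM}{2N}-\langle L;Z\rangle-Cw.$$
On $Z$ we have $uL-L\ge L^2-2L\ge L^2/2-2$. Together with (8), this proves (7) in both cases.

Let $\phi_k$, $k\ge1$, be the nonconstant real orthonormal Fourier modes for the boundary condition, with frequencies $\zeta_k\asymp k$. A subscript $k$ will denote a Fourier coefficient. Only modes with $k\le C/b$ occur in $B_i$. For them put $\rho_k=(\operatorname{sinc}h\zeta_k)^{1/n}$, so that $1-\rho_k\asymp h^2k^2$. Define
$$v_k=\frac{h\,u_k}{\sqrt{1-\rho_k}},\qquad H=|v|^2\asymp\sum_k\frac{u_k^2}{k^2}.$$
Then $cb^2\|u\|_2^2\le H\le C\|u\|_1^2$.

We have $(B_i)_k=\hat\beta(b\zeta_k)\rho_k^{\theta_i}\phi_k(x_i)$. Every loss multiplies this coefficient by $\rho_k$ in mean, whether or not a mutation follows. Since $\chi_i=\alpha(x_i)+\frac s2(a_i-x_i)$, we obtain
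$$\Delta v=z+s\,\Xi+\Xi',\qquad z_k=-h\sqrt{1-\rho_k}\,L_k,\qquad \Xi_k=-\frac{h\sqrt{1-\rho_k}}{2N}\sum_i(a_i-x_i)(B_i)_k,$$
where $\Xi'$ is the mutation noise. The vector $\Xi$ given the state, and $\Xi'$ given also the actions, are sums of $N$ independent centered vectors of length $O(h/(N\sqrt b))$. Their $2q$-th moments are therefore $O((h^2\kappa)^q)$.

The coefficients of $\alpha$ are $O(k^{-2})$ in the reflecting case and $O(k^{-1})$ in the periodic case. Splitting $L=\alpha+(L-\alpha)$ and using (7) gives
$$|z|^2\le Ch^2\big((h/b)^2D+\kappa\big)\le C(H+\kappa).$$
The last step uses $D\le1+2\|u\|_2^2$.

Next, $v\cdot z=-h^2\langle uL\rangle$. Since $E_0[s(a_i-x_i)]\ge0$ by (3),
$$E_0[s\,v\cdot\Xi]\le\frac{h^2}{2N}E_0\Big[s\sum_i(a_i-x_i)\langle u_-B_i\rangle\Big]\le\frac{h^2}{\sqrt N}\langle u_-^2F\rangle^{1/2}\le\frac{h^2}{\sqrt N}\|u\|_1^{1/2}.$$
By (7), Young's inequality and $N^{-2/3}\Lambda^{1/3}\le\kappa$, this is at most $h^2(E_0D/8+C\kappa)$.

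Put $\bar H=H+\kappa$. For an integer $q\ge1$, Taylor's formula gives
$$\Delta(\bar H^q)\le2q\bar H^{q-1}v\cdot\Delta v+C\big(\bar H^{q-1}|\Delta v|^2+|\Delta v|^{2q}\big).$$
Insert the bounds above, and use $h/b\to0$ and $\bar H\le C\Lambda(D+\kappa)$. This yields
$$E_0\Delta(\bar H^q)\le h^2\bar H^{q-1}\Big(-\frac qNM\,E_0s-\frac{c\bar H}\Lambda+C\kappa\Big).$$
The left side has mean zero in a steady state. With $q=1$ we get $E[sM]\le CN\kappa$. With (3) and induction on $q$ we get $E\bar H^q\le C(\Lambda\kappa)^q$.

It remains to remove the smearing. Suppose $\|f'\|_2\le1$ and $f([\cdot])$ is continuous, which is automatic in the reflecting case. Then $|\langle uf\rangle|\le C\sqrt H$. Since $\Pr(|\xi_i|>|t|)\le Cw\beta_{\theta_i}(t)$ for $|t|\le w$,
$$|g(f)-\langle uf\rangle|\le Cw\big(1+\langle F|f'|\rangle\big)\le Cw\big(1+\sqrt H/b\big).$$
As $\eta$ and $q$ are arbitrary, the supremum $\Gamma_*$ of $g(f)$ over these $f$ satisfies $\Gamma_*\prec\sqrt{\kappa_0}$. Likewise $E[sM]\prec N\kappa_0$, and (3) gives $E|g(x)|\prec\varepsilon$. This settles the reflecting case.

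In the periodic case $\Gamma\le C(\Gamma_*+|g(x)|)$. Bound $x$ above and below by continuous periodic functions that differ from it only within $\ell$ of the ends. This gives $|g(x)|\le C(\ell+\Gamma_*\ell^{-1/2})$, so $g(x)\prec\varepsilon^{1/3}$. Also $Eg(x)^2\le E|g(x)|$, which completes the proof. ∎

We next find which agents pay for the inefficiency. Call a smooth $f$ *admissible* if $f([\cdot])$ is $C^1$. For reflecting boundaries this means $f'(\pm1)=0$. For periodic ones it means that $f$ and $f'$ agree at the two ends.

We shall also use *driven games*. In a driven game the signs $s_1,\dots,s_T$ are prescribed, and an agent loses in round $t$ when her action equals $s_t$. Given the initial state, the driven agents are independent. If all games use the same random numbers, the true game coincides with one of the $2^T$ driven games.

**Lemma 2.** *For every fixed odd admissible $f$, we have $E[s\,g(f)]=\tau f(1)/2+o(\varepsilon)$.*

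*Proof.* For any admissible $f$, Taylor's formula gives $Kf-f=\frac16h^2f''+O(h^2\varrho\|f\|_{C^4})$. Here $\varrho=h^2+h1_{\rm layer}$ in the reflecting case and $\varrho=h^2+1_{\rm layer}$ in the periodic case. Since $\langle f''\rangle=0$, equation (4) becomes
$$\Delta X_f=\tau\big[sc_f+g(f'')+s\,g(xf'')+\mathcal R_f\big]+\nu_f,\qquad c_f=\langle xf''\rangle.\tag{9}$$
The term $\mathcal R_f$ collects the Taylor remainder and $sN^{-1}\sum_i(a_i-x_i)f''(x_i)$. If $\|f\|_{C^4}\le1$, then $|\mathcal R_f|\le C$, and (5) gives $E|\mathcal R_f|\le C\varepsilon$. Moreover $X_f=g(f)+O(h^2)$, $|\nu_f|\le Ch$ and $E_0\nu_f^2\le Ch^2/N$.

Let $f_0=x^3-3x$ in the reflecting case and $f_0=x^3-x$ in the periodic case. This function is odd and admissible, and $c_{f_0}=2$. Take admissible $f_1,f_2$ of unit $C^4$ norm, and put $\mathcal T_{ij}=E[s\,g(f_i)g(f_j)]$. Expand $E\Delta(X_{f_0}X_{f_1}X_{f_2})=0$ by (9) and divide by $\tau$. We get
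$$c_{f_0}\mathcal T_{12}+c_{f_1}\mathcal T_{02}+c_{f_2}\mathcal T_{01}\prec\varepsilon^{4/3}.$$
Indeed, by Lemma 1 the terms cubic in $g$ contribute at most $CE\Gamma^3\prec\varepsilon^{4/3}$, and all other errors are $\prec\varepsilon^{3/2}$. Apply this first with $f_1=f_2=f_0$, then with $f_2=f_0$, and then in general. It follows that $\mathcal T_{12}\prec\varepsilon^{4/3}$, uniformly in $f_1,f_2$.

We extend this estimate to all smooth functions. In the periodic case first subtract a multiple of $x$ to match the end values, at a cost $CE[|g(x)|\Gamma]\prec\varepsilon^{4/3}$. Then modify the function within $\ell$ of the ends, keeping its end values and making its derivative vanish at $\pm1$. The change has derivative of $L^2$ norm $O(\sqrt\ell)$, and has $C^4$ norm $O(\ell^{-3})$. The resulting bound is $\prec\sqrt\ell\,\varepsilon+\ell^{-6}\varepsilon^{4/3}$. Taking $\ell=\varepsilon^{1/20}$ gives
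$$|E[s\,g(f_1)g(f_2)]|\le C\varepsilon^{1.02}\|f_1\|_{C^4}\|f_2\|_{C^4}.$$

For admissible $f_1,f_2$, the equation $E\Delta(X_{f_1}X_{f_2})=0$ now reads
$$\begin{aligned}&c_{f_2}E[sX_{f_1}]+c_{f_1}E[sX_{f_2}]+\tau c_{f_1}c_{f_2}+E\big[g(f_1)g(f_2'')+g(f_2)g(f_1'')\big]\\&\qquad=O\big(\varepsilon^{1.02}\|f_1\|_{C^6}\|f_2\|_{C^6}\big).\end{aligned}\tag{10}$$

Let $\omega>0$ solve $\tan\omega=\omega$, and take $f_1=f_2=\sin\omega x-x\sin\omega$. This function and its derivative vanish at $\pm1$. It is therefore admissible in both cases, and $c_{f_1}=0$. By (10) and the bound on $E[|g(x)|\Gamma]$,
$$E\,g(\sin\omega x)^2\le C\omega^{10}\varepsilon^{1.02}.$$

The functions $x$ and $\sin\omega x$ are the eigenfunctions of $-f''$ on $[0,1]$ with $f(0)=0$ and $f'(1)=f(1)$. They form an orthogonal basis of the odd functions. Two integrations by parts show that a smooth odd $f$ has coefficients $O(\omega^{-2})$. Every finite combination $\tilde f$ of these eigenfunctions satisfies $\|\tilde f'\|_2^2=\tilde f(1)^2-\langle\tilde f\tilde f''\rangle$. Hence the part of $f$ with $\omega>k$ has derivative of squared norm $O(1/k)$. With $k=\varepsilon^{-0.001}$,
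$$E\,g(f)^2\le C\big(k^{10}\varepsilon^{1.02}+E\Gamma^2/k\big)=o(\varepsilon).$$

So for odd $f_1,f_2$ the term quadratic in $g$ drops out of (10). Taking first $f_1=f_2=f_0$, and then $f_1=f$ and $f_2=f_0$, we find
$$E[sX_f]=-\tau c_f/2+o(\varepsilon).$$
In the periodic case this finishes the proof, because $h^2=o(\varepsilon)$ and $f(1)=0$.

In the reflecting case $c_f=-f(1)$ and
$$X_f-g(f)=2\tau Y+O(h^3),\qquad Y=\frac1N\sum_i\theta_if''(x_i).$$
It suffices to show that $E|Y|\to0$. Fix $T$ and a driven game of length $T$. Except with probability $O(hT^2)$, the losses of agent $i$ agree with independent Bernoulli variables of variance $(1-x_i^2)/4$. Evaluating characteristic functions at the $n$-th roots of unity shows that their sum is uniform modulo $n$, up to an error $Ce^{-c(1-x_i^2)T}$. The final value of $Y$ has variance $O(1/N)$ in each driven game. By stationarity,
$$E|Y|\le C\Big(E|g(f'')|+E\frac1N\sum_ie^{-c(1-x_i^2)T}+hT^2+2^TN^{-1/2}\Big).$$
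By Lemma 1, the right side tends to $C\langle e^{-c(1-x^2)T}\rangle$. Now let $T\to\infty$. ∎

We turn to the step of $M$. Only agents in the layer change $M$ in mean. They act almost deterministically, so they could mutate in synchronized bursts, like the extreme agents of the three-group model [7,8]. The next lemma rules this out.

**Lemma 3.** *With reflecting boundaries and $h\ge N^{-0.26}$, we have $\Delta M=-\delta\,(s+O(h^{0.03}))$ w.o.p.*

*Proof.* Here $N^{-1/2}\le h^{1.92}$ and $\Gamma\prec h$. The fraction of agents within $y$ of an end is at most $C(y+\Gamma y^{-1/2})$. W.o.p. this is $O(y)$ for all $y\ge h^{0.65}$. Put $T=\lceil h^{-0.72}\rceil$.

We first show that the signs are balanced over $T$ rounds. Let $f$ be the modification of $x$ used in Lemma 2, with $\ell=h^{0.6}$. Then $c_f=-1$ and $\|f^{(j)}\|_\infty\le C\ell^{1-j}$ for $j\ge1$. In (9) we have
$$g(f''),\ g(xf'')\prec h\ell^{-3/2}=h^{0.1},\qquad \mathcal R_f\prec(h+N^{-1/2})/\ell,\qquad \nu_f\prec hN^{-1/2}.$$
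For the middle bound, note that the Taylor remainder is $O(h^3\ell^{-2})$ and affects only a fraction $O(\ell)$ of the agents. Thus $\Delta X_f=-\tau(s+o(1))$ w.o.p. Also
$$X_f-\frac1N\sum_ia_i\prec h\sqrt\ell+h^2/\ell+N^{-1/2}\le3h^{1.3}.$$
So w.o.p. $s=\operatorname{sgn}X_f$ whenever $|X_f|\ge h^{1.29}$.

These two statements hold w.o.p. throughout $\lceil h^{-3}\rceil$ consecutive rounds, and they force $|X_f|\le2h^{1.29}$ at the end. By stationarity this bound holds w.o.p. at any given time. Summing $\Delta X_f$ over $T$ rounds now gives $|\sum_ts_t|\le o(T)+Ch^{-0.71}=o(T)$. In particular, w.o.p. each sign occurs at least $T/3$ times.

Fix any sign sequence with this property. Let $T_+$ be its number of plus signs, and put $m=\lfloor T_+/n\rfloor$. Let
$$\varphi(x)=\frac{(x-1+h)_+^2}{2h^2},\qquad\text{so that}\qquad x-Kx=h\varphi(x)-h\varphi(-x),\quad \langle\varphi\rangle=\frac h{12}.$$
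We claim that a driven agent started at $(x,\theta)$ satisfies
$$E\big[\varphi(x(T))\,1\{\theta(T)=n-1\}\big]=\frac1nK^m\varphi(x)+O(h^{0.41}).\tag{11}$$

Let $G_0=x,G_1,\dots$ be her successive strategies. They form a Markov chain with kernel $K$, independent of the uniform random numbers that determine her actions. Note that $h\sqrt T\asymp h^{0.64}$. If $1-x>h^{0.639}$, Hoeffding's inequality makes both the left side of (11) and $K^m\varphi(x)$ smaller than any power of $h$.

Otherwise put $m_1=m-\lceil h^{-0.14}\rceil$. Then w.o.p.
$$\max_{j\le T}(1-G_j)\le2h^{0.639},\qquad \sum_{j<m_1}(1-G_j)\ge h^{-0.04}.\tag{12}$$
The first bound is again Hoeffding's inequality. For the second, split the indices into at least $ch^{-0.02}$ blocks of length $\lceil h^{-0.7}\rceil$. By Donsker's theorem, each block contributes at least $ch^{-0.05}$ with conditional probability at least $c$.

The density of a sum of $j$ mutation steps is unimodal, with height $O(1/(h\sqrt j))$. Its total variation obeys the same bound. Splitting convolution powers in half, we get the following for $4\le j\le T$: the density of $G_j$ is $O(1/(h\sqrt j))$, and
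$$\|K^{j+1}\varphi-K^j\varphi\|_1\le Ch/j,\qquad \|(K^j\varphi)'\|_2\le Ch\,(h\sqrt j)^{-3/2}.\tag{13}$$

Say that the agent *flips* when she plays $-1$. Her number of losses is $T_+-\sum_{\text{flips}}s_t$. By (12), she flips w.o.p. at most $J=h^{-0.09}$ times.

Define surrogate flips from the same random numbers, but using the strategy $G_{j(t)}$ in round $t$. Here $j(t)=\min(\lfloor T_+(t)/n\rfloor,m_1)$, and $T_+(t)$ counts the plus signs before round $t$. The surrogate also flips w.o.p. at most $J$ times. The true and surrogate strategies then differ by at most $Ch(J+h^{-0.14})\le Ch^{0.86}$. Given $G$ satisfying (12), the two flip sequences therefore differ with probability at most $CTh^{0.86}\le Ch^{0.14}$.

Both loss counts give a final strategy index within $J+2$ of $m$, and
$$E\sum_{|j-m|\le J+2}\varphi(G_j)\le CJT^{-1/2}\le Ch^{0.27}.$$
Passing to the surrogate thus changes the left side of (11) by $O(h^{0.41})$.

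The surrogate's final index $m'$ and final counter do not depend on the mutations after $G_{m_1}$. We may therefore replace $\varphi(G_{m'})$ by $K^{m'-m_1}\varphi(G_{m_1})$. By telescoping and (13), replacing $m'$ by $m$ in this expression costs at most $CJh^{0.14}T^{-1/2}=O(h^{0.41})$.

Finally, given $G$, the surrogate flips are independent. By (12) their probabilities are small and sum to at least $h^{-0.04}/2$. The final counter is then uniform modulo $n$, up to an error $C\exp(-ch^{-0.04})$. This proves (11).

Now average (11) over the agents. Its error matters only for a fraction $O(h^{0.639})$ of them. By (13), $g(K^m\varphi)\prec h^{1.04}$. Hence, w.o.p. over the initial state, the statistic
$$\frac1N\sum_i\varphi(x_i(T))\,1\{\theta_i(T)=n-1\}$$
has conditional mean $h/(12n)+O(h^{1.03})$ in every balanced driven game. By Bernstein's inequality, it deviates from that mean by more than $h^{1.03}$ with probability at most $2\exp(-cNh^{1.06})$. Since $Nh^{1.06}\ge h^{-2}\gg T$, this survives a union bound over $2^T$ sequences. The estimate therefore holds w.o.p. in the true game, at any given time by stationarity. The same argument applies at the end $-1$.

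We have $\Delta M=-\sum_i\chi_i1\{\theta_i=n-1\}(x-Kx)(x_i)+N\nu_x$, with $N\nu_x\prec h\sqrt N$. If every agent in the layer played $\operatorname{sgn}x_i$, the sum would equal $\delta(s+O(h^{0.03}))$. The layer contains $O(Nh^{0.65})$ agents, each of whom deviates with probability at most $h$. The deviations contribute $\prec Nh^{2.65}$, which is negligible. ∎

*Proof of Theorem 2.* Consider first reflecting boundaries. If $h<N^{-0.26}$, then $\delta=o(\sqrt N)$, and Lemma 1 gives $E[sM]=o(\sqrt N)$. Otherwise Lemma 3 and $E\Delta(M^2)=0$ give
$$2E[sM]=\delta(1+o(1))+O(h^{0.03}E|M|).$$
With (3), both cases yield $E[sM]=\delta/2+o(N\varepsilon)$.

By Lemma 1, $\sigma^{-2}\sum_i(1-x_i^2)\to1$ in probability. The Berry–Esseen theorem then gives
$$E_0s-U(M/\sigma)\to0\quad\text{in probability},\qquad U=2\Phi-1.\tag{14}$$
If $\lambda\to\lambda_*\in(0,\infty)$, then $E|M|=O(\sigma)$, so $M/\sigma$ is tight. Lemma 3, (14) and stationarity show that every limit law is invariant for (2).

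For periodic boundaries, $x-Kx=\operatorname{sgn}(x)\,(1-(1-|x|)/h)_+$, whose mean absolute value is $h/2$. By stationarity, the strategies of mutating agents have a $K$-invariant law, which must be uniform. Stationarity of $\sum_i\theta_i$ shows that the mean number of mutations per round is $E\sum_i\chi_i/n\ge N/(2n)$.

A mutating agent has $a_i=s$. An agent in the layer plays $-\operatorname{sgn}x_i$ with probability at most $h/2$, and by Lemma 1 the layer holds $o(N)$ agents on average. Hence
$$\frac{Nh}{4n}-o(Nh)\le-E[s\,\Delta M]\le E[sM]+E|M|\le2E[sM]+2\sqrt N,$$
which is the stated bound.

It remains to prove (1). By (3) and (5),
$$E\,g(\psi)=-E[s\,g(x\psi)]-E\frac1N\sum_i(1-x_i^2)\pi_i\psi(x_i).$$
Write $x\psi$ as a multiple of $x$ plus an odd admissible function. In the periodic case the multiple is $\psi(1)$. In the reflecting case we have just shown that $E[s\,g(x)]=\tau/2+o(\varepsilon)$. In either case Lemma 2 gives $E[s\,g(x\psi)]=\psi(1)E[sM]/N+o(\varepsilon)$.

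The local limit theorem for sums of independent Bernoulli variables gives $\max_i|\sigma\pi_i-2\gamma(M/\sigma)|\to0$ in probability. By (3), $N^{-1}\sum_i(1-x_i^2)\pi_i\le N^{-1/2}$ in every state. Lemma 1 and bounded convergence now give the second term of (1). ∎

*Proof of Theorem 1.* If the theorem failed, it would fail along a sequence with $N\to\infty$ and $h\to0$. Taking $\psi=x^2-\frac13$ in (1) gives
$$4\Big(\sigma_p^2-\frac1{12}\Big)=-\frac23\,\frac{E[sM]}N+\frac{8I}{45\sigma}+o(\varepsilon).\tag{15}$$
Since $I\le\gamma(0)=0.39894\ldots$, the positive term is below $0.09N^{-1/2}$. In the periodic case the right side is therefore at most $-h/(12n)+0.76N^{-1/2}+o(\varepsilon)$. This is eventually negative when $h\ge10n/\sqrt N$, which proves (b).

In the reflecting case (15) becomes
$$\sigma_p^2-\frac1{12}=\frac{4I-5\lambda+o(1+\lambda)}{90\,\sigma}.\tag{16}$$
This is eventually negative when $\lambda\ge0.32$, because $4\gamma(0)<1.6$. If $\lambda\to0$, then $E[sM]=o(\sigma)$, and (3) and (14) force $M/\sigma\to0$ in probability. Then $I\to\gamma(0)$, and (16) is eventually positive.

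We may thus pass to a subsequence on which $\lambda\to\lambda_*\in(0,0.32]$ and $M/\sigma$ converges in law to some $\mu$. On each coset of $\lambda_*\mathbb Z$, the walk (2) is a birth-and-death chain. Its successive stationary weights have ratio $\Phi(-\mu)/\Phi(\mu+\lambda_*)$, so $\mu$ has all moments. Stationarity of $\mu^2$ and $\mu^4$ gives
$$E[\mu U(\mu)]=\frac{\lambda_*}2,\qquad m_3:=E[\mu^3U(\mu)]=\frac32\lambda_*E\mu^2-\frac{\lambda_*^3}4.$$

Comparing derivatives shows that $\int_0^\mu e^{-t^2/2}dt\ge\mu/(1+\mu^2/4)$ for $\mu\ge0$. Hence $\mu^2\le\sqrt{\pi/2}\,(\mu U+\mu^3U/4)$. It follows that $m_3\le1.88\lambda_*(\lambda_*/2+m_3/4)$, and so $m_3\le0.114$.

Let $V(\mu)=\gamma(\mu)-\gamma(0)+\mu U(\mu)/4$. Then $V(0)=V'(0)=0$ and $V''=\mu^2\gamma/2$. Since $U\ge2\gamma\cdot(\mu+\mu^3/3)$ for $\mu\ge0$,
$$(\mu^3U)''=6\mu U+12\mu^2\gamma-2\mu^4\gamma\ge48V''.$$
Therefore $0\le EV(\mu)\le m_3/48<0.0024$. The numerator of (16) converges to $4\gamma(0)+4EV(\mu)-5.5\lambda_*$. This lies between $1.5957-5.5\lambda_*$ and $1.6054-5.5\lambda_*$.

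If $Nh^4\le8n^2$, then $5.5\lambda_*<1.588$ and the limit is positive. If $Nh^4\ge8.2n^2$, then $5.5\lambda_*>1.607$ and the limit is negative. This proves (a). ∎

The assumption $R=0$ is used in an essential way. It keeps wealth bounded and makes every strategy last exactly $n$ losses, which gives (4) and (5). For $0<R<1$ the overshoot of the threshold is random and can depend on $p$, and we prove nothing about that range. We also do not treat the uniform redraw of [4]. For periodic boundaries we prove only the clustering side. For reflecting boundaries the sign is left undecided between the constants 8 and 8.2.

In conclusion, at zero reward and small mutation width, the EMG has a steady-state transition governed by the competition between market impact and market inefficiency proposed in [7]. With reflecting boundaries it occurs at $N\approx8.1\,n^2/\Delta p^4$, a value determined to within 1.3 percent. In this regime both sides of the debate in [4–6] are partly right. Clustering is not an artifact of large jumps in $p$, since it occurs with gradual, reflecting updates. Under those updates, however, it is weak, of order $\Delta p^2$, and it needs a far larger population than with periodic boundaries.

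---

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] N. F. Johnson, P. M. Hui, R. Jonson, and T. S. Lo, Phys. Rev. Lett. **82**, 3360 (1999).

[3] T. S. Lo, P. M. Hui, and N. F. Johnson, Phys. Rev. E **62**, 4393 (2000).

[4] S. Hod and E. Nakar, Phys. Rev. Lett. **88**, 238702 (2002).

[5] E. Burgos, H. Ceva, and R. P. J. Perazzo, arXiv:cond-mat/0301518.

[6] S. Hod and E. Nakar, arXiv:cond-mat/0302099.

[7] K. Chen, B.-H. Wang, and B. Yuan, arXiv:cond-mat/0305673; Phys. Rev. E **69**, 025102(R) (2004).

[8] K. Chen, B.-H. Wang, and B. Yuan, arXiv:cond-mat/0402303.

[9] K. Jogdeo and S. M. Samuels, Ann. Math. Statist. **39**, 1191 (1968).

[10] R. D'Hulst and G. J. Rodgers, Physica A **270**, 514 (1999).

[11] C.-C. Chang and H.-T. Yau, Commun. Math. Phys. **145**, 209 (1992).
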